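# Exact Brézis - Haraux - type formulae for the range of a composed monotone operator in Banach spaces not containing $c_0$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A:X\to Y$ be a linear continuous mapping between Banach spaces and $T$ a $3^*$-monotone operator on $Y$ such that $T_A=A^*\circ T\circ A$ is maximal monotone of dense type. We ask whether the set $A^*(R(T))$ determines the interior of the range of Gossez's closure $\overline{T_A}$. We show that it does, by an explicit formula, if $X$ contains no isomorphic copy of $c_0$, and that this fails on every space containing one. When $T$ is also maximal monotone of dense type, the same condition on $X$ yields $\operatorname{int}(R(\overline{T_A}))=\operatorname{int}(A^*(R(\overline T)))$, whereas either inclusion can fail if $X$ contains $c_0$. The main step is a uniform boundedness principle for ranges of maximal monotone operators of dense type. As an application, the spaces not containing $c_0$ are exactly those where the subdifferential sum formula rules out a Fenchel duality gap for coercive sums.

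*Key words and phrases.* Monotone operator, dense type, Brézis - Haraux approximation, uniform boundedness, Fenchel duality

*AMS subject classifications.* 47H05, 46B20, 46N10, 49N15

## 1 Introduction

The theorem of Brézis and Haraux ([4]) computes the interior and the closure of the range of a sum of monotone operators from the ranges of the summands alone. First proved in Hilbert spaces, it was carried over to reflexive spaces by Reich ([18]) and to compositions $T_A=A^*\circ T\circ A$ by Pennanen ([17]); see also the recent paper [5].

In general Banach spaces the theorem involves Gossez's closure $\overline{T_A}$ ([13]). The range of this closure consists of those $x^*$ for which the inclusion $x^*\in T_A(x)$ has a bounded sequence of approximate solutions. For $T$ $3^*$-monotone and $T_A$ of dense type, Boţ, Grad and Wanka ([3]) proved that
$$\operatorname{int}(R(T_A))\subseteq \operatorname{int}(A^*(R(T)))\subseteq \operatorname{int}(R(\overline{T_A})).\tag{1}$$
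They also showed that the second inclusion may be strict, contrary to statements in [6] and [19]. Yao ([23]) obtained equality for sums that coincide with their closure.

Thus (1) only bounds $\operatorname{int}(R(\overline{T_A}))$ from below, and two questions arise. *Is this set still determined by $A^*(R(T))$? And does the second inclusion become an equality if $T$ is replaced by its closure, too?*

For maximal monotone operators of dense type we prove that both answers are positive precisely when $X$ contains no copy of $c_0$. The positive part covers, for instance, $\ell^1$, $L^1$ and all weakly sequentially complete spaces. It needs no assumption on $Y$ and no interior point condition. The second answer cannot be reached by applying the usual argument to $\overline T$, because we show that on every nonreflexive space the closure can lose $3^*$-monotonicity.

The argument of Brézis and Haraux applies the Banach - Steinhaus theorem on an open subset of $A^*(R(T))$. In our setting there may be no such subset, so we prove a uniform boundedness principle for $A^*(R(T))$ itself. The closest earlier result is due to Fonf ([11], see also [9], [16]). It says that, in a space not containing $c_0$, pointwise boundedness on a James boundary implies boundedness. The case of the boundary formed by all norm attaining functionals of norm one is a statement about the range of the duality mapping. We extend that case to all maximal monotone operators of dense type and to linear images of their ranges.

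Section 2 fixes the notation and collects the known results we use. Section 3 contains the uniform boundedness principle and the exact formulae. In Section 4 we show that the assumption on $X$ is necessary, and Section 5 gives two applications.

## 2 Preliminaries

Throughout, $X$, $Y$ and $Z$ are real Banach spaces, regarded as subspaces of their biduals, and $A:X\to Y$ is linear and continuous. Interiors, closures and continuity refer to the norm topologies. We say that $X$ *contains $c_0$* if it has a subspace isomorphic to $c_0$. The indicator function of a set $C$ is $\delta_C$.

For a monotone operator $T:Y\to 2^{Y^*}$ we write $D(T)$, $R(T)$ and $G(T)$ for its domain, range and graph, always assumed nonempty. We put
$$\gamma_T(y^{**},y^*)=\sup_{(v,v^*)\in G(T)}\langle y^{**}-v,\,v^*-y^*\rangle,\qquad (y^{**},y^*)\in Y^{**}\times Y^*.$$
The *Fitzpatrick function* ([10]) is $\varphi_T(y,y^*)=\gamma_T(y,y^*)+\langle y^*,y\rangle$. It is convex and lower semicontinuous on $Y\times Y^*$ and equals the duality product on $G(T)$. Hence its conjugate satisfies
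$$\varphi_T^*(y^*,y^{**})\ge \gamma_T(y^{**},y^*)+\langle y^{**},y^*\rangle.\tag{2}$$
We denote by $E(T)$ the projection of $\operatorname{dom}(\varphi_T)$ on $Y^*$. It contains $R(T)$.

**Definition 1.** ([4]) $T$ is *$3^*$-monotone* if $\gamma_T$ is finite on $D(T)\times R(T)$.

**Definition 2.** ([13]) The graph of the *closure* $\overline T:Y^{**}\to2^{Y^*}$ consists of the pairs $(y^{**},y^*)$ for which there is a net $(v_i,v_i^*)$ in $G(T)$ with $v_i\to y^{**}$ weak\*, $\|v_i\|\to\|y^{**}\|$ and $\|v_i^*-y^*\|\to0$. The operator $T$ is of *dense type* if $G(\overline T)$ is maximal monotone in $Y^{**}\times Y^*$.

We write $\mathcal D(Y)$ for the class of maximal monotone operators of dense type on $Y$. The next statement expresses the equivalence of dense type and type (NI).

**Proposition 1.** ([13], [15], [20]) *A monotone operator $T$ belongs to $\mathcal D(Y)$ if and only if $\gamma_T\ge0$ on $Y^{**}\times Y^*$ and all zeros of $\gamma_T$ in $Y\times Y^*$ lie in $G(T)$. In this case $G(\overline T)$ is the set of zeros of $\gamma_T$.*

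Consequently, for $T\in\mathcal D(Y)$, one has $y^*\in R(\overline T)$ if and only if there are $(v_n,v_n^*)\in G(T)$ with $(v_n)$ bounded and $v_n^*\to y^*$. In particular $R(\overline T)\subseteq\operatorname{cl}(R(T))$.

If $f$ is proper, convex and lower semicontinuous on $Y$, then $\partial f\in\mathcal D(Y)$ and $R(\overline{\partial f})=D(\partial f^*)$ ([13]). Moreover $\varphi_{\partial f}(y,y^*)\le f(y)+f^*(y^*)$, so $\partial f$ is $3^*$-monotone.

Our formulae use the following substitute for the interior.

**Definition 3.** The *Banach - Steinhaus core* $\operatorname{bs}(E)$ of a set $E\subseteq X^*$ consists of those $x^*\in X^*$ for which every sequence $(x_n)$ in $X$ satisfying
$$\sup_n\,\langle e^*-x^*,x_n\rangle<+\infty\quad\forall e^*\in E$$
is bounded.

The set $\operatorname{bs}(E)$ increases with $E$ and need not be contained in $E$. It contains $\operatorname{int}(E)$ by the Banach - Steinhaus theorem. For symmetric $E$, the relation $0\in\operatorname{bs}(E)$ says that $E$ is weak\* thick (cf. [16]).

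Finally we recall three classical facts.

**Proposition 2.**

*(i)* ([1]) *If $F,K$ are proper, convex and lower semicontinuous on $Z$, $F+K\ge0$ and $0\in\operatorname{int}(\operatorname{dom}(F)-\operatorname{dom}(K))$, then $F^*(z^*)+K^*(-z^*)\le0$ for some $z^*\in Z^*$.*

*(ii)* (cf. [24], Section 1.3) *If $C\subseteq Z$ is bounded, closed and convex and $L$ is a linear continuous mapping from $Z$ into a Banach space, then $\operatorname{int}(\operatorname{cl}(L(C)))\subseteq L(C)$.*

*(iii)* ([2]) *If $X$ does not contain $c_0$, every series in $X$ whose finite subsums form a bounded set converges unconditionally.*

## 3 Exact formulae for the range of a monotone operator composed with a linear mapping

We begin with two auxiliary statements, which allow us to regularize an operator without changing its range. The weights in the first one are of the kind used to construct partitions of unity from a well-ordering (cf. [8]). The summation by parts is the one behind the triangular operators that go back to Gossez ([14]).

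**Lemma 1.** *There is a continuous mapping $P=P_Y:Y^*\to Y$ such that, for all $y^*,z^*\in Y^*$,*
$$\|Py^*\|\le\|y^*\|\quad\text{and}\quad\langle y^*-z^*,Py^*-Pz^*\rangle\ge\tfrac12(\|y^*\|-\|z^*\|)^2 .$$

*Proof.* Well-order the closed unit ball of $Y$ as $(b_\alpha)_{\alpha<\kappa}$ and set
$$p_\alpha(y^*)=\sup\big(\{0\}\cup\{\langle y^*,b_\beta\rangle:\beta<\alpha\}\big),\qquad\alpha\le\kappa.$$
Each $p_\alpha$ is Lipschitz. The function $\alpha\mapsto p_\alpha(y^*)$ is nondecreasing, continuous at limit ordinals, and runs from $0$ to $\|y^*\|$. Hence the weights $a_\alpha=p_{\alpha+1}-p_\alpha$ are nonnegative and, by transfinite induction, $\sum_{\alpha<\kappa}a_\alpha(y^*)=\|y^*\|$. Define
$$Py^*=\sum_{\alpha<\kappa}a_\alpha(y^*)b_\alpha .$$
Then $\|Py^*\|\le\|y^*\|$. The sum over a finite set $I$ approximates $Py^*$ within $\|y^*\|-\sum_{\alpha\in I}a_\alpha(y^*)$. This bound is continuous and can be made small at any given point, hence near it. So $P$ is continuous.

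Let $d_\alpha=p_\alpha(y^*)-p_\alpha(z^*)$. If $a_\alpha(y^*)>0$, then $\langle y^*,b_\alpha\rangle=p_{\alpha+1}(y^*)$, so $\langle y^*-z^*,b_\alpha\rangle\ge d_{\alpha+1}$. Likewise $a_\alpha(z^*)>0$ implies $\langle y^*-z^*,b_\alpha\rangle\le d_{\alpha+1}$. Since $a_\alpha(y^*)-a_\alpha(z^*)=d_{\alpha+1}-d_\alpha$, we get
$$\langle y^*-z^*,Py^*-Pz^*\rangle\ge\sum_{\alpha<\kappa}(d_{\alpha+1}-d_\alpha)d_{\alpha+1}\ge\tfrac12\sum_{\alpha<\kappa}(d_{\alpha+1}^2-d_\alpha^2)=\tfrac12d_\kappa^2 .$$
The sums converge absolutely, and the last one telescopes because $\alpha\mapsto d_\alpha$ is continuous at limit ordinals. □

The next proof follows the Fenchel duality method of Simons and Zălinescu ([22]).

**Lemma 2.** *Let $T\in\mathcal D(Y)$ and let $Q:Y^*\to Y$ be continuous and monotone, with $\|Qy^*\|\le c(1+\|y^*\|)$ for some $c$ and all $y^*$. Then there is $(v,v^*)\in G(T)$ with $v+Pv^*+Qv^*=0$.*

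*Proof.* The mapping $S=P+Q$ is continuous and monotone, has linear growth, and satisfies $\langle z^*,Sz^*\rangle\ge\frac12\|z^*\|^2-c\|z^*\|$. Therefore the convex function
$$K(y,y^*)=\sup_{z^*\in Y^*}\{\langle y^*-z^*,Sz^*\rangle-\langle z^*,y\rangle\}$$
is bounded above on bounded sets, hence continuous. Taking $z^*=y^*$ gives $K(y,y^*)\ge-\langle y^*,y\rangle$, so $\varphi_T+K\ge0$. By Proposition 2(i) there is $(v^*,v^{**})$ with $\varphi_T^*(v^*,v^{**})+K^*(-v^*,-v^{**})\le0$.

The monotonicity of $S$ gives $K(-Sz^*,z^*)=\langle z^*,Sz^*\rangle$, whence
$$K^*(-v^*,-v^{**})\ge\langle v^*-z^*,Sz^*\rangle-\langle v^{**},z^*\rangle.$$
Together with (2) this yields
$$\gamma_T(v^{**},v^*)+\langle v^{**}+Sz^*,v^*-z^*\rangle\le0\quad\forall z^*\in Y^*.$$
Take $z^*=v^*-th^*$ with $h^*$ arbitrary and let $t\downarrow0$. As $\gamma_T\ge0$, we obtain $v^{**}=-Sv^*\in Y$. The choice $z^*=v^*$ gives $\gamma_T(v^{**},v^*)=0$, so $(-Sv^*,v^*)\in G(T)$. □

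The following strengthening of the Brézis - Haraux lemma holds in all Banach spaces. Its last step is a standard duality argument with a range constraint (cf. [21]).

**Proposition 3.** *If $T\in\mathcal D(Y)$, then $\operatorname{bs}(A^*(E(T)))\subseteq\operatorname{int}(A^*(R(\overline T)))$.*

*Proof.* Let $x_0^*\in\operatorname{bs}(A^*(E(T)))$.

*Step 1.* We claim that there is $\varepsilon>0$ such that, for all $x\in X$ and $(v,v^*)\in G(T)$,
$$\varepsilon\|x\|+\langle x_0^*,x\rangle\le\langle v^*,v\rangle+\varepsilon^{-1}(1+\|v^*\|+\|v-Ax\|).\tag{3}$$
Otherwise (3) fails for $\varepsilon=1/n$ at some $(x_n,v_n,v_n^*)$. For $(e,e^*)\in\operatorname{dom}(\varphi_T)$ we have
$$\langle A^*e^*,x_n\rangle\le\langle v_n^*,v_n\rangle+\varphi_T(e,e^*)+\|e\|\|v_n^*\|+\|e^*\|\|v_n-Ax_n\|.$$
Hence $\langle A^*e^*-x_0^*,x_n\rangle<\|x_n\|/n$ for all large $n$. In particular $x_n\ne0$ eventually, and the unbounded sequence $nx_n/\|x_n\|$ contradicts the choice of $x_0^*$.

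*Step 2.* Let $U$ be the open ball with center $x_0^*$ and radius $\varepsilon/2$. We show that $U\subseteq A^*(E(T))$.

Fix $x^*\in U$ and $n\ge1$, and apply Lemma 2 with $Qy^*=nAP_X(A^*y^*-x^*)$. We get $(v,v^*)\in G(T)$ with $v+P_Yv^*=Ax$, where $x=-nP_X(A^*v^*-x^*)$. By Lemma 1, $\|v-Ax\|\le\|v^*\|$ and
$$\langle v^*,v\rangle=\langle A^*v^*,x\rangle-\langle v^*,P_Yv^*\rangle\le\langle x^*,x\rangle-\tfrac n2\|A^*v^*-x^*\|^2-\tfrac12\|v^*\|^2 .$$
So (3) gives
$$\tfrac\varepsilon2\|x\|+\tfrac n2\|A^*v^*-x^*\|^2+\tfrac12\|v^*\|^2\le\varepsilon^{-1}(1+2\|v^*\|).$$
Thus $v^*$, $x$ and $v$ are bounded independently of $x^*$ and $n$, and $A^*v^*\to x^*$ as $n\to\infty$.

The closed convex hull $C$ of all these pairs $(v,v^*)$ is bounded, and $\varphi_T$ is bounded above on it. Proposition 2(ii), applied to $L(y,y^*)=A^*y^*$, gives $U\subseteq L(C)\subseteq A^*(E(T))$.

*Step 3.* We show that each $x^*\in U$ lies in $A^*(R(\overline T))$. Subtracting from $T$ a functional $y^*$ with $A^*y^*=x^*$, we may assume that $x^*=0\in\operatorname{int}(A^*(E(T)))$.

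Let $q=\frac12\operatorname{dist}(\cdot,R(A))^2$, so that $q^*=\frac12\|\cdot\|^2+\delta_{\ker A^*}$, and put $K(y,y^*)=q(y)+q^*(y^*)$. Since $q$ is even, $\varphi_T+K\ge0$. The set
$$\operatorname{dom}(\varphi_T)-\operatorname{dom}(K)=Y\times(A^*)^{-1}(A^*(E(T)))$$
is a neighborhood of $0$. By Proposition 2(i) there is $(e^*,e^{**})$ with
$$\varphi_T^*(e^*,e^{**})+q^*(e^*)+q^{**}(-e^{**})\le0 .$$
Then $q^*(e^*)$ is finite, so $A^*e^*=0$. By (2) and Young's inequality $\gamma_T(e^{**},e^*)\le0$, so $e^*\in R(\overline T)$. □

We can now prove the uniform boundedness principle. It needs neither $3^*$-monotonicity nor any assumption on $T_A$. Using the compact set of all subsums of a series is a familiar device in spaces without $c_0$ (cf. [7], Chapter V).

**Theorem 1.** *If $X$ does not contain $c_0$ and $T\in\mathcal D(Y)$, then*
$$\operatorname{bs}(A^*(R(T)))=\operatorname{int}(A^*(R(\overline T))).$$

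*Proof.* The inclusion "$\subseteq$" follows from Proposition 3. For the other one take $x^*\in\operatorname{int}(A^*(R(\overline T)))$. Subtracting from $T$ some $y^*\in R(\overline T)$ with $A^*y^*=x^*$, we may assume that $x^*=0$ and $0\in R(\overline T)$.

*Step 1.* We construct a mapping $\sigma:X\to A^*(R(T))$, a continuous function $\psi:X\to\mathbb R$ and a number $\rho>\psi(0)$ such that $\Omega=\{x:\psi(x)\le\rho\}$ is bounded and
$$\tfrac12(\psi(x)-\psi(z))^2\le\langle\sigma(x)-\sigma(z),x-z\rangle\quad\forall x,z\in X.\tag{4}$$

Let $K_m$ be the set of all $e^*$ with $\|e^*\|\le m$ such that $e^*\in\overline T(e^{**})$ for some $e^{**}$ with $\|e^{**}\|\le m$. The closed convex hulls $B_m$ of $A^*(K_m)$ increase and cover an open ball $V$ centered at $0$. By Baire's theorem one of them has an interior point $z^*\in V$, and a later one also contains $-z^*$. So we can fix $m$ and $\varepsilon>0$ such that $B_m$ contains the ball with center $0$ and radius $\varepsilon$.

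Choose $\rho>0$ with $\rho\|A\|<\varepsilon$. As $0\in\operatorname{cl}(R(T))$, there is $(v_0,v_0^*)\in G(T)$ with $\|v_0^*\|<\rho$. Put $y_0=v_0+Pv_0^*$. By Lemma 2 with a constant $Q$, for each $x\ne0$ we can select $(v_x,v_x^*)\in G(T)$ with
$$v_x+Pv_x^*=y_0+Ax .$$
This relation also holds for $x=0$. Set $\sigma(x)=A^*v_x^*$ and $\psi(x)=\|v_x^*\|$.

Inequality (4) follows from the monotonicity of $T$ and Lemma 1. With $\Delta=|\psi(x)-\psi(z)|$ it gives $\frac12\Delta^2\le(\Delta+2\psi(z))\|A\|\|x-z\|$, so $\psi$ is continuous.

Let $x\in\Omega$. Then $\|v_x-Ax\|\le c:=\|y_0\|+\rho$. For $e^*\in K_m$ the monotonicity of $\overline T$ gives $\langle e^*,v_x\rangle\le\langle v_x^*,v_x\rangle+m(m+\rho)$, whence
$$\langle A^*e^*,x\rangle\le\rho\|A\|\|x\|+(m+\rho)(m+c).$$
The supremum of the left-hand side over $K_m$ is at least $\varepsilon\|x\|$. Since $\rho\|A\|<\varepsilon$, the set $\Omega$ is bounded, say by $r$.

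*Step 2.* Suppose that $0\notin\operatorname{bs}(A^*(R(T)))$. Then there are nonzero $x_n$ with $\|x_n\|\to\infty$ and $\sup_n\langle e^*,x_n\rangle<+\infty$ for all $e^*\in A^*(R(T))$. Let $u_n=x_n/\|x_n\|$. We have $\limsup_n\langle e^*,u_n\rangle\le0$ on $A^*(R(T))$, hence on its closure, which contains $V$. Thus $u_n\to0$ weakly.

Put $\eta=\rho-\psi(0)$ and $\rho_k=\rho-2^{-k}\eta$. Starting from $F_0=\{0\}$, we construct finite sets $F_k$ with $\max_{F_k}\psi=\rho_k$. Given $F_{k-1}$, choose $n_k$ such that
$$\|x_{n_k}\|\ge8^k\quad\text{and}\quad|\langle\sigma(z),u_{n_k}\rangle|\le8^{-k}\quad\forall z\in F_{k-1}.\tag{5}$$
The continuous function $t\mapsto\max_{z\in F_{k-1}}\psi(z+tu_{n_k})$ equals $\rho_{k-1}$ at $0$ and exceeds $\rho$ for large $t$. So it equals $\rho_k$ at some $t_k>0$. Set
$$w_k=t_ku_{n_k},\qquad F_k=F_{k-1}\cup(F_{k-1}+w_k).$$

*Step 3.* All finite subsums of $\sum w_k$ lie in $\bigcup_kF_k\subseteq\Omega$; in particular $t_k\le r$. By Proposition 2(iii) the series converges unconditionally. The set of all its subsums is therefore a continuous image of $\{0,1\}^{\mathbb N}$. It is compact, and $\bigcup_kF_k$ is dense in it. Hence $\psi(x)=\rho$ for some $x=\sum_{j\in I}w_j$ with $I\subseteq\mathbb N$.

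Since $\sigma(x)\in A^*(R(T))$, there is $\mu\ge0$ with $\langle\sigma(x),x_n\rangle\le\mu$ for all $n$. Let $z_k=\sum_{j\in I,\,j\le k}w_j$. Then $\psi(z_k)\le\rho_k$, and $z_k\in F_{j-1}$ for all $j>k$. By (4) and (5),
$$\tfrac12\,4^{-k}\eta^2\le\sum_{j\in I,\,j>k}t_j\langle\sigma(x)-\sigma(z_k),u_{n_j}\rangle\le r(\mu+1)\,8^{-k}.$$
This is false for large $k$. □

*Remark 1.* Take $Y=X$, $A=\operatorname{id}_X$ and $T=\partial\delta_C$, where $C$ is nonempty, bounded, closed and convex. Then $R(\overline T)=X^*$. So, if $X$ does not contain $c_0$, a subset of $X$ is bounded as soon as each functional attaining its supremum on $C$ is bounded above on it. For the unit ball this is the case of Fonf's theorem mentioned in the introduction. Theorem 1 does not cover his result for smaller boundaries.

Now we answer the two questions.

**Theorem 2.** *Assume that $X$ does not contain $c_0$, that $T:Y\to2^{Y^*}$ is $3^*$-monotone and that $T_A\in\mathcal D(X)$. Then*

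*(i) $\operatorname{int}(R(\overline{T_A}))=\operatorname{bs}(R(T_A))=\operatorname{bs}(A^*(R(T)))$;*

*(ii) if moreover $T\in\mathcal D(Y)$, then $\operatorname{int}(R(\overline{T_A}))=\operatorname{int}(A^*(R(\overline T)))$.*

*Proof.* As in [3], for $x\in D(T_A)$ and $y^*\in R(T)$ one has $\gamma_{T_A}(x,A^*y^*)\le\gamma_T(Ax,y^*)<+\infty$. Hence
$$R(T_A)\subseteq A^*(R(T))\subseteq E(T_A).$$
Theorem 1 and Proposition 3, both applied to $T_A$ and $\operatorname{id}_X$, give
$$\operatorname{int}(R(\overline{T_A}))=\operatorname{bs}(R(T_A))\subseteq\operatorname{bs}(A^*(R(T)))\subseteq\operatorname{bs}(E(T_A))\subseteq\operatorname{int}(R(\overline{T_A})).$$
This proves (i). Statement (ii) follows from (i) and Theorem 1 applied to $T$ and $A$. □

*Remark 2.* On no nonreflexive space can $\operatorname{bs}$ be replaced by $\operatorname{int}$ in (i). Indeed, by James's theorem the duality mapping $J$ satisfies $R(J)\ne X^*=R(\overline J)$. The maximality of $T_A$, which Definition 2 does not require, is needed as well, as the identity of $\ell^2$ restricted to the finitely supported sequences shows.

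Call a pair $(T_1,T_2)$ *admissible* if $T_1$ and $T_2$ are $3^*$-monotone and $T_1$, $T_2$, $T_1+T_2$ belong to $\mathcal D(X)$.

**Corollary 1.** *If $X$ does not contain $c_0$ and $(T_1,T_2)$ is admissible, then*
$$\operatorname{int}(R(\overline{T_1+T_2}))=\operatorname{bs}(R(T_1)+R(T_2))=\operatorname{int}(R(\overline{T_1})+R(\overline{T_2})).$$

*Proof.* Take $Y=X\times X$, $Ax=(x,x)$ and $T=T_1\times T_2$. The function $\gamma_T$ is the sum of $\gamma_{T_1}$ and $\gamma_{T_2}$ in separate variables. So $T$ is $3^*$-monotone and, by Proposition 1, $T\in\mathcal D(Y)$ with $\overline T=\overline{T_1}\times\overline{T_2}$. Apply Theorem 2. □

## 4 The failure of the formulae in spaces containing $c_0$

We use two constructions.

*Products.* Let $M_n$, $n\ge1$, be maximal monotone operators on $\mathbb R^d$ with $0\in M_n(0)$. Their product $T$ on $c_0(\mathbb R^d)$ has as graph the pairs $(y,y^*)\in c_0(\mathbb R^d)\times\ell^1(\mathbb R^d)$ with $y_n^*\in M_n(y_n)$ for all $n$. For $(u,y^*)\in\ell^\infty(\mathbb R^d)\times\ell^1(\mathbb R^d)$ one has
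$$\gamma_T(u,y^*)=\sum_n\gamma_{M_n}(u_n,y_n^*).\tag{6}$$
Here "$\le$" is clear. For "$\ge$", test with points of the graph supported on $\{1,\dots,N\}$ and note that $\sum_{n>N}\langle u_n,y_n^*\rangle\to0$.

Each term in (6) is nonnegative and vanishes exactly on $G(M_n)$. So $T\in\mathcal D(c_0(\mathbb R^d))$, and $\overline T$ is given by the same coordinatewise relations on $\ell^\infty(\mathbb R^d)\times\ell^1(\mathbb R^d)$.

*Extensions.* Let $j:Z\to X$ be an isomorphic embedding and $M\in\mathcal D(Z)$. Define $M^j$ by
$$G(M^j)=\{(jz,x^*):j^*x^*\in M(z)\}.$$
The mapping $j^*$ is onto and $j^{**}(Z^{**})=(\ker j^*)^\perp$. Hence $\gamma_{M^j}(j^{**}z^{**},x^*)=\gamma_M(z^{**},j^*x^*)$, and $\gamma_{M^j}=+\infty$ at all other points. Thus $M^j\in\mathcal D(X)$, it is $3^*$-monotone if $M$ is, and
$$R(M^j)=(j^*)^{-1}(R(M)),\qquad R(\overline{M^j})=(j^*)^{-1}(R(\overline M)).\tag{7}$$
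Extension commutes with sums of operators, and $(j^*)^{-1}$ commutes with sums and interiors of sets.

*Example 1.* Let $\theta(s)=\operatorname{sign}(s)\max\{|s|-1,0\}$. For a sequence $w$ of positive numbers let $T_w$ be the product of the functions $w_n\theta$. It is the gradient of the continuous convex function $\frac12\sum_n w_n\theta(s_n)^2$ on $c_0$.

For every $w$, the range $R(T_w)$ is the space of finitely supported sequences, while
$$R(\overline{T_w})=\{a\in\ell^1:\sup_n|a_n|/w_n<+\infty\}.$$
This is $\ell^1$ if $w_n\equiv1$. If $w_n\to0$ it is a proper subspace, so it has empty interior.

In the next two examples $Y=c_0(\mathbb R^2)$. We write its elements as $(s,t)$ and those of $Y^*$ as $(a,b)$. We take $A:c_0\to Y$, $As=(s,0)$, so that $A^*(a,b)=a$.

*Example 2.* Let $H=\{(s,t)\in Y:|s_n-nt_n|\le1\ \forall n\}$ and $T=\partial\delta_H$. This is the product of the normal cone operators of the strips defining $H$.

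At a point $As\in H$ only finitely many constraints are active, so $T_A$ is the normal cone operator of the unit ball of $c_0$. Thus $T_A\in\mathcal D(c_0)$ and $R(\overline{T_A})=\ell^1$. On the other hand, a functional bounded above on $H$ satisfies $b_n=-na_n$ for all $n$. Therefore
$$A^*(R(\overline T))\subseteq A^*(\operatorname{dom}(\delta_H^*))\subseteq\Big\{a:\sum_n n|a_n|<+\infty\Big\},\tag{8}$$
and the last set has empty interior.

*Example 3.* Let $T$ be the product of the maximal monotone operators $M_n$ on $\mathbb R^2$ given by
$$M_n^{-1}(\alpha,\beta)=\{(\alpha-\beta+\xi,\ \alpha+\beta/n):\xi\in\partial|\cdot|(\alpha)\}.$$
Clearly $R(\overline T)=Y^*$, so $A^*(R(\overline T))=\ell^1$.

We check that $T$ is $3^*$-monotone. At a point of $G(T)$ we have $s_n-a_n+b_n\to0$, which forces $a_n=0$ and $nt_n=b_n$ for large $n$. Now take any $(s,t)\in D(T)$ and any $(a,b)\in R(T)$. Then $(nt_n)\in\ell^1$ and $a$ is finitely supported. Writing $(\alpha,\beta)=(a_n+p,b_n+q)$, the $n$-th term of (6) is the supremum of
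$$(s_n-a_n+b_n-\xi)p-p^2+(t_n-a_n-b_n/n)q-q^2/n$$
over $p,q\in\mathbb R$ and $\xi\in\partial|\cdot|(a_n+p)$. It is finite for each $n$. For large $n$ we have $a_n=0$, $\xi p=|p|$ and $|s_n+b_n|\le1$, so it is at most $(nt_n-b_n)^2/(4n)$. Hence the sum in (6) is finite.

Finally, $t=0$ means $b_n=-na_n$ and $s_n\in(n+1)a_n+\partial|\cdot|(a_n)$. So $T_A=T_w$ with $w_n=1/(n+1)$. Thus $T_A\in\mathcal D(c_0)$, and $R(\overline{T_A})$ has empty interior.

**Theorem 3.** *For a Banach space $X$ the following statements are equivalent:*

*(i) $X$ does not contain $c_0$;*

*(ii) if $T_1,T_2\in\mathcal D(X)$ and $R(T_1)=R(T_2)$, then $\operatorname{int}(R(\overline{T_1}))=\operatorname{int}(R(\overline{T_2}))$;*

*(iii) $\operatorname{int}(R(\overline{T_1+T_2}))=\operatorname{bs}(R(T_1)+R(T_2))$ for all admissible pairs;*

*(iv) $\operatorname{int}(R(\overline{T_1+T_2}))\subseteq\operatorname{int}(R(\overline{T_1})+R(\overline{T_2}))$ for all admissible pairs;*

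*(v) $\operatorname{int}(R(\overline{T_1+T_2}))\supseteq\operatorname{int}(R(\overline{T_1})+R(\overline{T_2}))$ for all admissible pairs.*

*Proof.* By Theorem 1 and Corollary 1, (i) implies the other statements.

Suppose that $X$ contains $c_0$. Extend to $X$ the operators $T_w$ of Example 1 with $w_n\equiv1$ and with $w_n=1/n$. By (7) the extensions have the same range, while the interiors of the ranges of their closures are $X^*$ and $\emptyset$. So (ii) fails. Pairing each extension with the zero operator shows that (iii) fails.

Next let $T$ be as in Example 2 or 3 and put $N=\partial\delta_{R(A)}$. Then $T+N$ is the extension of $T_A$ by the embedding $A$, so $(T,N)$ is admissible on $Y$. Since $R(\overline N)=\ker A^*$, we have
$$R(\overline{T+N})=(A^*)^{-1}(R(\overline{T_A})),\qquad R(\overline T)+R(\overline N)=(A^*)^{-1}(A^*(R(\overline T))).$$
As $Y$ is isomorphic to $c_0$, we can extend this pair to $X$. Example 2 then violates (iv), and Example 3 violates (v). □

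*Remark 3.* The operators of Example 1 are everywhere defined. Examples 2 and 3 satisfy the hypotheses under which (1) was proved, but they do not satisfy the usual interior point condition: in both, $D(T)-R(A)$ spans a dense proper subspace of $Y$.

The last result of this section shows that $3^*$-monotonicity does not pass to the closure, even in nonreflexive spaces where Theorem 2(ii) holds.

**Proposition 4.** *On every nonreflexive space $X$ there is a $3^*$-monotone $T\in\mathcal D(X)$ whose closure is not $3^*$-monotone.*

*Proof.* By extension it suffices to treat $X=\mathbb R^2\times Z$ with $Z$ separable and nonreflexive. The ball of $Z^*$ is weak\* sequentially compact but not weakly sequentially compact. So there are a weak\* null sequence $(z_n^*)$ and $z^{**}\in Z^{**}$ with $\langle z^{**},z_n^*\rangle\le-1$ for all $n$. Put
$$g(s,z)=\sum_n2^{-n}\max\{1+\langle z_n^*,z\rangle+s/n,\,0\},\qquad f(s,b,z)=g(s+b^2,z).$$
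Both functions are nonnegative, continuous, convex and strictly increasing in $s$. Define $T$ by
$$(a,b,z^*)\in T(s,t,z)\iff(a,t,z^*)\in\partial f(s,b,z).$$
The function $\gamma_T$ arises from $\gamma_{\partial f}$ by exchanging $b$ and $t$, so $T\in\mathcal D(X)$.

Let $(a,b,z^*)\in R(T)$. Then $a>0$, and $f^*(a,t,z^*)=g^*(a,z^*)+t^2/(4a)$ is finite for some $t$, hence for all $t$. As $f$ is finite, the bound $\varphi_{\partial f}(y,y^*)\le f(y)+f^*(y^*)$ shows that $T$ is $3^*$-monotone.

Take a bounded net $(z_i)$ in $Z$ converging weak\* to $z^{**}$. For every $b$ we have $f(-b^2,b,z_i)=g(0,z_i)\to0$. By the subgradient inequality, $((-b^2,b,z^{**}),0)$ is a zero of $\gamma_{\partial f}$. Hence $(0,b,0)\in\overline T(u_b)$ with $u_b=(-b^2,0,z^{**})$. In particular $0\in R(\overline T)$.

Since $f(0,0,0)<f(0,1,0)$, a subgradient of $f$ at $(0,1,0)$ provides a point $x=(0,t,0)\in D(T)$ with $t>0$. Then $\langle x-u_b,\,0-(0,b,0)\rangle=-tb$ is unbounded below. □

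## 5 Applications

We turn to the two problems considered in [3].

### 5.1 Zero duality gap for an optimization problem

The closedness condition used in [3] implies both the formula for the conjugate of $f\circ A$ and the formula for its subdifferential. Conversely, the subdifferential formula gives the conjugate formula at each $x^*$ for which $f\circ A-x^*$ attains its minimum. In a reflexive space this covers the interior of $\operatorname{dom}((f\circ A)^*)$. We show that the conclusion on this interior survives, although minimizers may not exist, exactly in the spaces without $c_0$.

**Theorem 4.** *(i) Assume that $X$ does not contain $c_0$. Let $f$ be proper, convex and lower semicontinuous on $Y$, with $f\circ A$ proper and $\partial(f\circ A)=A^*\circ\partial f\circ A$. Then*
$$(f\circ A)^*(x^*)=\inf\{f^*(y^*):A^*y^*=x^*\}\quad\forall x^*\in\operatorname{int}(\operatorname{dom}((f\circ A)^*)).$$

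*(ii) A Banach space $X$ does not contain $c_0$ if and only if*
$$\inf_{x\in X}\{g(x)+h(x)\}=\sup_{p\in X^*}\{-g^*(p)-h^*(-p)\}$$
*whenever $g,h$ are proper, convex and lower semicontinuous on $X$, $g+h$ is proper and coercive, and $\partial(g+h)=\partial g+\partial h$.*

*Proof.* (i) Let $U$ be the interior in question and $m(x^*)$ the infimum. The function $m$ is convex and $m\ge(f\circ A)^*$. The conjugate $(f\circ A)^*$ is continuous on $U$, so $U\subseteq R(\overline{\partial(f\circ A)})$. Theorem 2(ii) gives $U\subseteq A^*(\operatorname{dom}(f^*))$.

Thus $U$ is covered by the weak\* compact sets $A^*(\{y^*:f^*(y^*)\le n,\ \|y^*\|\le n\})$. By Baire's theorem $m$ is bounded above on some ball in $U$, unless $U$ is empty. Hence $m$ is continuous on $U$.

If $x^*=A^*y^*$ with $y^*\in\partial f(Ax)$, then
$$m(x^*)\le f^*(y^*)=\langle x^*,x\rangle-f(Ax)\le(f\circ A)^*(x^*).$$
So the two functions agree on $R(\partial(f\circ A))\cap U$. This set is dense in $U$, and they agree on $U$ by continuity.

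(ii) Coercivity of $g+h$ means that $0\in\operatorname{int}(\operatorname{dom}((g+h)^*))$. So the "only if" part follows from (i) with $Ax=(x,x)$ and $f(y,z)=g(y)+h(z)$.

For the converse we use the notation of Example 2. Choose $y^*$ with $A^*y^*=(n^{-2})$, and let $g=\delta_H-y^*$ and $h=\delta_{R(A)}$. The sum $g+h$ has a nonempty bounded domain and a finite infimum. The operator $\partial g+\partial h$ is maximal monotone by the proof of Theorem 3, so it equals $\partial(g+h)$.

If $h^*(-p)$ is finite, then $A^*p=0$, and (8) gives $g^*(p)=\delta_H^*(p+y^*)=+\infty$. The dual value is therefore $-\infty$. Extending $g$ and $h$ by $+\infty$ carries the example to every space containing $c_0$. □

*Remark 4.* Theorem 4 does not assert that either problem has a solution. Note that the existence of a minimizer stated in Theorem 3 of [3] requires reflexivity. If $u^*$ does not attain its norm (cf. [12]), take $g=\|\cdot\|$ and let $h$ be the indicator function of $\{x:\langle u^*,x\rangle=1\}$. The hypotheses of that theorem hold, but $g+h$ has no minimizer in $X$.

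### 5.2 Bounded approximate solutions to a complementarity problem

Let $C\subseteq X$ be a closed convex cone with dual cone $C^*$, and let $S:X\to2^{X^*}$ be monotone. For $q\in X^*$ consider the problem of finding $x$ and $x^*$ such that
$$(CP_q)\qquad x\in C,\quad x^*\in S(x)-q,\quad x^*\in C^*,\quad\langle x^*,x\rangle=0 .$$

**Theorem 5.** *Assume that $X$ does not contain $c_0$, that $S$ is $3^*$-monotone and that $S$ and $S+\partial\delta_C$ belong to $\mathcal D(X)$. If $0\in\operatorname{int}(R(\overline S)-C^*)$, then for every $q$ in a neighborhood of $0$ there are $q_n\to q$ and solutions $(x_n,x_n^*)$ of $(CP_{q_n})$ with $(x_n)$ bounded.*

*Proof.* A point $x$ belongs to a solution of $(CP_q)$ if and only if $q\in(S+\partial\delta_C)(x)$. So the conclusion says that $0\in\operatorname{int}(R(\overline{S+\partial\delta_C}))$. Since $R(\overline{\partial\delta_C})=-C^*$, this follows from Corollary 1. □

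The statement fails on every space containing $c_0$. To see this, take for $S$ the extension of the operator of Example 3 and for $C$ the image of the subspace $R(A)$. Then $R(\overline S)=X^*$, while $R(\overline{S+\partial\delta_C})$ has empty interior.
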